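# The Parametric Maximum-Mean Subtree Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rooted trees in which every node has a fixed positive cost and a profit that varies linearly with a parameter. We ask how often the root-containing subtree with the best ratio of profit to cost can change. For the subtree of greatest total profit, Carlson and Eppstein showed that the number of changes is linear in the number $n$ of nodes. For the ratio we prove that it is $\Theta(n^2)$ in the worst case: the optimal ratio is a function with at most $n^2$ linear pieces, and complete binary trees with suitable profits and unequal costs have more than $n^2/6$. For trees of height at most $h$ the tight bound is $\Theta(n\min(n,2^h))$. We also construct the whole function with $O(n^2)$ arithmetic operations, which is worst-case optimal. The same time suffices to maximize any quasiconvex function of two weighted averages over the subtrees.

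## 1 Introduction

Let each node $v$ of an $n$-node rooted tree $T$ carry a positive *cost* $c_v$ and a *profit* $a_v\lambda+b_v$, where $\lambda$ is a real parameter. By a *subtree* we mean a connected set of nodes that contains the root. For any set $Z$ of nodes, write $a_Z,b_Z,c_Z$ for the sums of these values over $Z$. The *line* of a nonempty set $Z$ is the graph of its mean, $(a_Z\lambda+b_Z)/c_Z$. We are interested in

$$M(\lambda)=\max_{S}\frac{a_S\lambda+b_S}{c_S},$$

where $S$ ranges over the subtrees. This function is convex and piecewise linear. We call the task of listing its pieces the Parametric Maximum-Mean Subtree Problem.

For example, let the tree be a utility network, let $c_v$ be the cost of extending a service to $v$, and let $a_v$ be the number of customers there. If $\lambda$ is the price of the service, then each piece of $M$ describes a plan that gives the best return on investment over some range of prices.

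Carlson and Eppstein [4] solved two special cases. When profits are constant, they find the maximum-mean subtree in linear time, improving an algorithm of Klau *et al.* [9]. When profits vary but one maximizes their sum, they show that there are at most $2n$ breakpoints and list them in $O(n\log n)$ time. We have not found the combination of the two problems in the literature. As each is so well behaved, one might expect $M$ to have linear complexity too. We show that it does not.

The question also has a geometric form. Place a mass $c_v$ at the point $(a_v/c_v,\,b_v/c_v)$, and call the convex hull of the centroids of all subtrees the *centroid polygon*. The pieces of $M$ correspond to the vertices of its upper hull. When $T$ is a star, this is an instance of the centroid polygons of Bern *et al.* [3], which have linear complexity.

In general, consider the three-dimensional hull of the points $(a_S,b_S,c_S)$. The bound of [4] concerns parallel projections of this polytope, whereas the centroid polygon is a perspective view of it. The two kinds of outline were compared for general polytopes by Chazelle, Edelsbrunner and Guibas [5]. Eppstein [7] extended the linear bound of [4] to series-parallel orders, and left open the complexity of such problems with more than one parameter. Our problem asks for one level curve of a two-parameter problem.

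Throughout, an arithmetic operation or comparison on real numbers takes unit time.

## 2 New Results

We prove the following.

- The function $M$ has at most $n^2$ pieces. When $n+1$ is a power of two, and the positive costs may be chosen freely, it can have more than $n^2/6$.
- Among $n$-node trees of height at most $h\ge1$, the greatest possible number of pieces is $\Theta(n\min(n,2^h))$.
- If node weights are arbitrary concave functions of a parameter, the smallest maximum-weight subtree takes at most $n^2$ values, and can take $\Omega(n^2)$.
- For positive costs, $M$ and the centroid polygon can be constructed in $O(n^2)$ time, which is optimal in the worst case.

## 3 The Number of Maximum-Mean Subtrees

As in the decision algorithms of [4, 9], we compare means against a cutoff $\mu$. At the point $z=(\lambda,\mu)$, give node $v$ the *weight*

$$w_v(z)=a_v\lambda+b_v-c_v\mu,$$

and let $w_Z=\sum_{v\in Z}w_v$. The graph $\Gamma$ of $M$ consists of the points at which the maximum weight of a subtree is zero. At such a point, the subtrees of maximum weight are exactly those of maximum mean.

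### 3.1 A Quadratic Lower Bound

Recursion on perturbed copies of an instance is a familiar source of parametric lower bounds (see, e.g., [8]). We perturb two copies of a tree so that their graphs cross once inside each piece and once near each breakpoint. A new root then bevels every crossing, so that twice as many nodes give about four times as many pieces. The difficulty is to repeat this step. For that purpose we carry the next perturbation along with the tree.

A *$\delta$-saw of length $N$* on a weighted tree consists of distinct subtrees $S_1,\dots,S_N$, points $z_0,\dots,z_N$ of $\Gamma$, and an affine function $u_v(z)$ for each node. Writing $u_S=\sum_{v\in S}u_v$, we require:

1. For $0<i<N$, the subtrees of maximum weight at $z_i$ are exactly $S_i$ and $S_{i+1}$. At $z_0$ the only one is $S_1$, and at $z_N$ the only one is $S_N$.
2. For each $i$, $u_{S_i}(z_{i-1})$ is within $\delta$ of $-1$, and $u_{S_i}(z_i)$ is within $\delta$ of $+1$.

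For $\delta<1$ we have $z_{i-1}\ne z_i$, and the segment between these points lies on $\Gamma$. A subtree of weight zero at an interior point of this segment has weight zero at both ends, so it is $S_i$. Hence the lines of the $S_i$ are distinct, and $M$ has at least $N$ pieces.

**Lemma 1.** *Let $0<\delta\le1/10$, and suppose that $T$ has positive costs and a $\delta$-saw of length $N$. Let $T'$ consist of a new root with two copies of $T$ below it. Then $T'$ can be given profits and positive costs for which it has a $7\delta$-saw of length $4N-1$.*

*Proof.* Let $\eta>0$ be small, and put $\theta=2/3+\eta\mu$. Give the new root the weight $-\theta$. Give node $v$ the weight

$$w'_v=w_v/\eta-u_v \ \text{ in the left copy},\qquad w'_v=w_v/\eta+u_v\ \text{ in the right copy}.$$

These functions are affine, and for small $\eta$ all their costs are positive. Define $u'_v=3u_v+\frac32w'_v$ in the left copy and $u'_v=3u_v-\frac32w'_v$ in the right copy. Then add $1$ to $u'$ at the root of the left copy, and subtract $1$ at the root of the right copy. At the new root let $u'=0$.

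Write $(A,B)$ for the subtree of $T'$ that uses $A$ on the left and $B$ on the right. The subtrees of the new saw are

$$(S_i,\emptyset),\quad(S_i,S_i),\quad(\emptyset,S_i),\quad(S_{i+1},S_i)$$

for $i=1,\dots,N$ in turn, omitting the fourth when $i=N$.

Let $L_i=w_{S_i}/\eta-u_{S_i}$ and $R_i=w_{S_i}/\eta+u_{S_i}$ be the weights of the two copies of $S_i$. The points of the new saw are $y_{i-1},p_i,q_i,x_i$ for $i=1,\dots,N$, defined by the equations in the following table. The last two columns are explained below.

| Point | Left copy | Right copy | Left share | Right share |
|---|---|---|---|---|
| $y_{i-1}$ | $L_i=\theta$ | $R_{i-1}=0$ | $-1$ | $2$ |
| $p_i$ | $L_i=\theta$ | $R_i=0$ | $1$ | $-2$ |
| $q_i$ | $L_i=0$ | $R_i=\theta$ | $2$ | $-1$ |
| $x_i$ | $L_{i+1}=0$ | $R_i=\theta$ | $-2$ | $1$ |

For $y_0$ and $x_N$, replace the undefined equation by the condition that the point has the same $\lambda$-coordinate as $z_0$ or $z_N$, respectively.

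We first locate these points. The equations for $p_i$ say that $w_{S_i}=\eta\theta/2$ and $u_{S_i}=-\theta/2$. At $\eta=0$ this linear system has a unique solution, the interior point of the segment $z_{i-1}z_i$ at which $u_{S_i}=-1/3$. So for small $\eta$ the point $p_i$ exists, and it tends to this solution as $\eta\to0$. Likewise $q_i$ tends to the point of the segment at which $u_{S_i}=1/3$. The equations for $x_i$ and $y_i$, after multiplying those that involve weights by $\eta$, become at $\eta=0$ nonsingular systems with solution $z_i$. Thus both points tend to $z_i$.

Next we check the first condition. If a subtree $S$ of $T$ is not optimal at the limit of one of our points, then the weights of both copies of $S$ at that point tend to $-\infty$. At $p_i$ and $q_i$ this leaves only the copies of $S_i$. At $x_i$ and $y_i$ it leaves the copies of $S_i$ and $S_{i+1}$, where these exist. Those not named in the table have negative weight, because

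$$L_i=\theta-2u_{S_i},\quad R_{i+1}=2u_{S_{i+1}}\quad\text{at }x_i,$$
$$L_i=-2u_{S_i},\quad R_{i+1}=\theta+2u_{S_{i+1}}\quad\text{at }y_i,$$

and there $u_{S_i}$ is close to $1$ and $u_{S_{i+1}}$ is close to $-1$. So at each point an optimal subtree must use the set of weight $\theta$, may use the set of weight $0$, and can use nothing else. Its total weight is zero. This is the first condition.

Finally, a nonempty set $S$ contributes a *share* $3u_S+\frac32w'_S+1$ to $u'$ if it is used on the left, and $3u_S-\frac32w'_S-1$ if it is used on the right. The table lists the shares of the two named sets, obtained by substituting $\theta=2/3$ and $u_S\in\{\pm1,\pm1/3\}$. Each listed share is in error by at most $3\delta+o(1)$. Adding shares gives the following values of $u'$:

- $(S_i,\emptyset)$ has $-1$ at $y_{i-1}$ and $1$ at $p_i$.
- $(S_i,S_i)$ has $1-2$ at $p_i$ and $2-1$ at $q_i$.
- $(\emptyset,S_i)$ has $-1$ at $q_i$ and $1$ at $x_i$.
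- $(S_{i+1},S_i)$ has $-2+1$ at $x_i$ and $-1+2$ at $y_i$.

The errors are at most $6\delta+o(1)$, which is below $7\delta$ for small $\eta$. ∎

**Theorem 1.** *For $n=2^{k+1}-1$, the complete binary tree with $n$ nodes can be given profits and positive costs for which $M$ has at least $(2\cdot4^k+1)/3>n^2/6$ pieces.*

*Proof.* A single node with $w=-\mu$ and $u=\lambda$, with the points $(\pm1,0)$, is a $\delta$-saw of length one for every $\delta>0$. Take $\delta=7^{-k}/10$ and apply Lemma 1 $k$ times. ∎

### 3.2 Sequences of Prunings

A *part* of $T$ is a connected set $U$ of nodes, rooted at its highest node. A *pruning* of $U$ is a subtree of $U$ or the empty set. Prunings are closed under union and intersection, and $w_{S\cup S'}+w_{S\cap S'}=w_S+w_{S'}$. So for any node weights there is a unique smallest pruning of maximum weight, which we denote by $\sigma_U$. For the empty part we set $\sigma=\emptyset$.

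**Lemma 2.** *Let $v$ be a node of $U$, let $P$ be the path to $v$ from the root of $U$, and let $U^-$ be what remains of $U$ when $v$ and its descendants are deleted. If $v\notin\sigma_U$, then $\sigma_U=\sigma_{U^-}$. Otherwise $\sigma_U$ is the union of $P$ and the sets $\sigma_H$, over the components $H$ of $U\setminus P$.*

*Proof.* The prunings that avoid $v$ are the prunings of $U^-$. Those that contain $v$ consist of $P$ and an independently chosen pruning of each $H$. ∎

Call a finite sequence of weightings of $T$ *noncrossing* if there is no part $U$ for which the sequence of sets $\sigma_U$ has a subsequence $S,S',S,S'$ with $S\neq S'$.

**Lemma 3.** *A sequence of weightings is noncrossing in each of the following cases.*

*(a) The weights are affine functions on the plane, evaluated from left to right at points on the graph of a convex function.*

*(b) The weights are concave functions of one variable, evaluated at increasing values.*

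*Proof.* (a) The set of points at which $\sigma_U=S$ is defined by the inequalities $w_S\ge w_{S'}$ for all prunings $S'$, with strict inequality when $S'\not\supseteq S$. These regions are therefore convex, and they are disjoint. But given four points in order on a convex graph, the chord joining the first and third meets the chord joining the second and fourth.

(b) Suppose that $\sigma_U=S$ at two values and $\sigma_U=S'$ at a value between them. If $Z=S\setminus S'$ is nonempty, then $w_Z>0$ at the two outer values, since there $S$ is strictly better than $S\cap S'$. By concavity $w_Z>0$ at the middle value, so there $S\cup S'$ is better than $S'$, a contradiction. Thus $S\subseteq S'$, and an alternation $S,S',S,S'$ forces $S=S'$. ∎

Fix a noncrossing sequence, and let $D(U)$ be the number of distinct nonempty values of $\sigma_U$. A sequence on $m$ symbols with no alternation of length four changes value at most $2m-2$ times; this is the bound for Davenport–Schinzel sequences of order two [10]. Hence *$\sigma_U$ changes at most $2D(U)$ times*. By Lemma 2, the number of values of $\sigma_U$ that contain $v$ is at most one more than the total number of changes of the sets $\sigma_H$. Therefore

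$$D(U)\le D(U^-)+1+2\sum_H D(H).\tag{1}$$

### 3.3 A Quadratic Upper Bound

Using (1) with $v$ at the root proves a quadratic bound for complete binary trees, but loses too much on unbalanced trees. Using a centroid also loses, because the trees hanging above $v$ are counted both in $U^-$ and in the sum. Instead, we average (1) over choices of $v$ along a heavy path.

**Lemma 4.** *For every noncrossing sequence and every part $U$, we have $D(U)\le|U|^2$.*

*Proof.* We use induction on $n=|U|$. Let $v_1$ be the root of $U$, and let $v_{i+1}$ be a child of $v_i$ with the most descendants in $U$, ending at a leaf $v_s$. Let $U_i$ consist of $v_i$ and its descendants in $U$, and let $U_{s+1}$ be empty. Put $n_i=|U_i|$ and $m_i=n_i-n_{i+1}$, so that $\sum m_i=n$.

Let $K_i$ be the sum of $D(H)$ over the trees $H$ rooted at the children of $v_i$ other than $v_{i+1}$. These trees have $m_i-1$ nodes in total, and each has at most $n_{i+1}$. By induction,

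$$K_i\le(m_i-1)\min(m_i-1,\;n_{i+1}).\tag{2}$$

For $j\le k$, applying (1) to the part $U_j$ and the node $v_k$ gives, again by induction,

$$D(U_j)\le(n_j-n_k)^2+\sum_{i=j}^k(1+2K_i)+2D(U_{k+1}).\tag{3}$$

For real $x>0$, let $\varphi(x)=D(U_i)$, where $i$ is the least index with $n_i\le x$. Thus $\varphi(x)=0$ for $x<1$ and $\varphi(x)=D(U)$ for $x\ge n$. Let $J(x)=\{i:x<n_i\le2x\}$. We claim that

$$\varphi(2x)-2\varphi(x)\le\sum_{i\in J(x)}(1+2K_i)+x\sum_{i:\ i,\,i+1\in J(x)}m_i.\tag{4}$$

If $J(x)$ is empty, then $\varphi(2x)=\varphi(x)$ and the claim holds. Otherwise $J(x)=\{j,\dots,k\}$, with $\varphi(2x)=D(U_j)$ and $\varphi(x)=D(U_{k+1})$. The claim then follows from (3), since $n_j-n_k=m_j+\dots+m_{k-1}$ is less than $x$.

Divide (4) by $x^2$ and integrate over $0<x<n$. The left side telescopes:

$$2\int_0^{2n}\frac{\varphi(x)}{x^2}\,dx-2\int_0^{n}\frac{\varphi(x)}{x^2}\,dx=\frac{D(U)}{n}.$$

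On the right, $i\in J(x)$ exactly when $n_i/2\le x<n_i$, and $i,i+1\in J(x)$ exactly when $n_i/2\le x<n_{i+1}$. Hence

$$\frac{D(U)}{n}\le\sum_{i=1}^s\left(\frac{1+2K_i}{n_i}+m_i\ln\max\Big(1,\frac{2n_{i+1}}{n_i}\Big)\right).$$

It suffices to show that the $i$th term is at most $m_i$.

- If $2n_{i+1}\ge n_i$, the logarithm is at most $2n_{i+1}/n_i-1=1-2m_i/n_i$. Also (2) gives $1+2K_i\le2m_i^2$, and the two estimates add to $m_i$.
- If $2n_{i+1}<n_i$, the logarithm vanishes, and (2) gives $1+2K_i\le1+(m_i-1)n_i\le m_in_i$. ∎

**Theorem 2.** *The function $M$ has at most $n^2$ pieces. This remains true if some costs are zero or negative, provided that every subtree has positive total cost.*

*Proof.* Choose one point in the interior of each piece of $\Gamma$, and add $1$ to the weight of the root. At each chosen point, $\sigma_T$ is now a nonempty subtree of maximum mean, whose line contains that piece. These subtrees are therefore distinct. Lemmas 3(a) and 4 bound their number. ∎

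**Corollary 1.** *For $n\ge2$ and $h\ge1$, the greatest number of pieces of $M$, over $n$-node trees of height at most $h$ with positive costs, is $\Theta(n\min(n,2^h))$.*

*Proof.* Applying (1) repeatedly with $v$ at the root gives $D(T)\le\sum_v2^{\operatorname{depth}(v)}\le2^hn$. With Theorem 2 this proves the upper bound.

For the lower bound, let $k=\min(h,\lfloor\log_2n\rfloor)-1$, and take $\lfloor(n-1)/(2^{k+1}-1)\rfloor$ copies of the tree of Theorem 1. Rescale $\lambda$ so that each subtree of its saw is the unique optimum at some *witness* value in $[-1/4,1/4]$. In copy $j=1,2,\dots$, replace each profit $p_v(\lambda)$ by

$$\kappa\,p_v(\lambda-j)+c_v(2j\lambda-j^2),$$

where $\kappa>0$ is small. The witnesses of copy $j$ now lie within $1/4$ of $j$. There $2j\lambda-j^2$ is at least $1/2$, and exceeds the corresponding expression for every other copy by at least $1/2$. So at each witness the designated subtree has positive mean, strictly greater than that of any other nonempty union of prunings of the copies.

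Join the copies under a new root with zero profit and sufficiently small positive cost. Attach any remaining nodes to it as leaves of negative profit and unit cost. All the strict optima persist, and they give $\Omega(2^kn)$ pieces. ∎

**Corollary 2.** *If the node weights are concave functions of $\lambda$, the smallest maximum-weight subtree takes at most $n^2$ distinct values, and in the worst case takes $\Omega(n^2)$.*

*Proof.* Choose one $\lambda$ for each value taken. Add a large constant to the weight of the root, and apply Lemmas 3(b) and 4. For the lower bound, use the concave weights $w_v(\lambda,M(\lambda))$ on the trees of Corollary 1 with $h=n$. ∎

By contrast, the argument of [4] gives at most $2n$ changes for convex weights, just as for linear ones.

## 4 Finding the Maximum-Mean Subtrees

In this section all costs are positive.

### 4.1 Previous Methods

The method of Eisner and Severance [6] constructs a convex piecewise linear function using a constant number of optimizations per piece. With the linear time algorithm of [4] and Theorem 2, it solves our problem in $O(n^3)$ time. The bottom-up parametric algorithm of [4] does not apply directly, because the weights would have to be evaluated along $\Gamma$, which is not yet known.

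We instead trace $\Gamma$ while maintaining certificates of optimality, in the manner of kinetic data structures [2] and their use for parametric spanning trees [1]. Lemma 4 shows that certificates concerning small parts of the tree seldom fail. We use this to obtain constant amortized time per event.

### 4.2 Gates and Certificates

Decompose the tree below each child of the root into heavy paths [11], on which every nonleaf node is followed by a child with the most descendants. The trees hanging from a heavy path are its *light trees*. For an interval $I$ of a heavy path, let $U_I$ be the part formed by $I$ and its light trees.

Split $I$ into an upper interval $I'$, a node $v$, and a lower interval $I''$, so that each of $U_{I'}$ and $U_{I''}$ has at most half the nodes of $U_I$. We create a *gate* for $I$, of *size* $|U_I|$. Its children are the gates for $I'$ and $I''$, if these are nonempty, and the gates for the top heavy paths of the light trees at $v$. Starting from whole heavy paths, this gives a forest of $n-1$ gates, which is easily built in $O(n^2)$ time.

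Gates of equal depth have disjoint parts. A gate of size $x$ has at most $2\log_2(n/x)$ proper ancestors, because each step down either halves the size of the gate or halves the number of descendants of the top node of its heavy path.

Let $W_I$ be the union of $I$ and the sets $\sigma_H$ for its light trees $H$. By Lemma 2, $\sigma_{U_I}$ is one of the two nested sets

$$\sigma_{U_{I'}}\ \subsetneq\ W_{I'}\cup W_{\{v\}}\cup\sigma_{U_{I''}}.$$

If $Z$ is their difference, the larger is correct exactly when the line of $Z$ passes above the current point $z$. The gate's *certificate* is this line, together with the assertion that it lies above $z$ or below $z$, according to the set chosen. When all certificates hold, all choices are correct, by induction from the bottom. The optimal subtree $S$ then consists of the root and the sets chosen for the trees below its children.

We represent each of these sets by its three sums $(a,b,c)$. To *repair* a gate at a point, we recompute its sums, choice and certificate at that point. We then do the same for each ancestor in turn, and update $S$. This takes constant arithmetic work per gate, as a sum over light trees can be updated by the change in one term.

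**Degeneracies.** We add a positive infinitesimal $\varepsilon$ to the profit of the root, and trace the resulting graph $\Gamma_\varepsilon$. Let $\mathcal L$ be the finite set of lines of nonempty node sets that avoid the root; it contains every possible certificate. Call a value of $\lambda$ *special* if it is zero or if two lines of $\mathcal L$ cross there.

The graphs $\Gamma_\varepsilon$ for different $\varepsilon$ are disjoint, and the line of every subtree moves with $\varepsilon$. So for all sufficiently small $\varepsilon>0$, the graph $\Gamma_\varepsilon$ meets no line of $\mathcal L$ at a special value, and has no piece lying along such a line. All coordinates that we compute are affine in $\varepsilon$, so they can be compared in constant time.

**Tournaments.** We keep the lowest "above" certificate and the highest "below" certificate in two kinetic tournaments [2]. Each is a binary tree with a leaf for every gate, empty when the certificate is of the other kind. A node stores the winning line among its leaves just after the current value of $\lambda$. It also stores the next value at which two lines compared at or below it cross. To *replay* a node is to recompute it and its ancestors.

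The shape of the tournaments matters. *Class $j$* consists of the gates with sizes in $(n/4^{j+1},\,n/4^j]$. We build a balanced tree on each class and hang these trees from a path, with class $j$ attached to the $j$th node from the top. A gate of class $j$ has $O(j+1)$ ancestors. The class therefore has total size $O((j+1)n)$, and contains $O((j+1)4^j)$ gates. Consequently its leaves have depth $O(j+1)$ in the tournaments.

### 4.3 Solving the Parametric Maximum-Mean Subtree Problem

> 1. Find $M(0)$ by the algorithm of [4], and find the smallest subtree $S$ attaining it. Set $z=(0,\,M(0)+\varepsilon/c_S)$. Evaluate all gates at $z$, and build the tournaments.
> 2. Move $z$ to the right along the line of $S$, reporting the segments traversed and handling events in order until none remain:
>    - (a) If two lines compared by a tournament node cross, replay that node.
>    - (b) If $z$ meets the winner of a tournament, let $z^+$ be a point infinitesimally beyond $z$ on the line it was following. While the certificate of a winner is false at $z^+$, repair its gate at $z^+$, replaying the leaves of all changed certificates. Continue from $z$ along the line of the new $S$.
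> 3. Repeat with $\lambda$ negated.

Listing 1: Outline of the algorithm.

**Lemma 5.** *The algorithm traces $\Gamma_\varepsilon$, and a gate of size $x$ starts $O(x^2)$ repairs.*

*Proof.* The starting point is on $\Gamma_\varepsilon$, since the smallest optimal subtree has the least cost and so gains the most from $\varepsilon$. While the certificates hold, $S$ is optimal and has weight zero, so $z$ stays on $\Gamma_\varepsilon$.

Consider an event of type (b). Exactly one line $\ell\in\mathcal L$ passes through $z$, and $z^+$ is strictly on its far side. Once a gate has been recomputed during this event, its certificate holds at $z^+$ from then on, because any later change to its inputs recomputes it again. So the loop terminates. At that time no certificate is false at $z^+$, since otherwise that of a winner would be.

All choices are then correct throughout a small open half-disk on the far side of $\ell$. The new line of $S$ passes through $z$ and differs from $\ell$, so one of its two rays enters this half-disk and lies on $\Gamma_\varepsilon$ there. The graph arrived from the near side, so this ray is its continuation.

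If the gate for $I$ starts a repair, then neither it nor any descendant has yet been recomputed in this event. It therefore still holds the set that was optimal just before $z$, and its other candidate is strictly better at $z^+$. Thus $\sigma_{U_I}$ changes as $\Gamma_\varepsilon$ passes through $z$. By Lemmas 3(a) and 4, this happens at most $2|U_I|^2$ times in each sweep. ∎

**Theorem 3.** *For positive costs, the Parametric Maximum-Mean Subtree Problem can be solved in $O(n^2)$ time.*

*Proof.* By Lemma 5, gates of class $j$ start $O((j+1)n^2/4^j)$ repairs in all. Each such repair replaces $O(j+1)$ certificates, in classes at most $j$. So the number of certificates ever held by gates of class $j$, counting the initial ones, is

$$C_j=O\Big(\sum_{i\ge j}(i+1)^2n^2/4^i\Big)=O\big((j+1)^2n^2/4^j\big).$$

Each costs $O(j+1)$ time to enter in the tournaments.

It remains to count events of type (a). They occur at special values, and so never coincide with repairs. Over its lifetime a certificate traces a line segment. By the same argument as for repairs, a tournament node has at most one event at a given $\lambda$, and only if the envelope of the segments beneath it has a breakpoint there.

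The envelope of $m$ segments has $O(m\alpha(m))$ pieces, where $\alpha$ is the inverse Ackermann function [10]; we need only $O(m\log 2m)$. Suppose that a node has $k$ leaves, whose gates hold $C\ge k$ certificates in all. Dividing the sweep into $O(C/k)$ periods with $O(k)$ segments each shows that its envelope has $O(C\log2k)$ pieces. Hence the balanced tree for class $j$ has $O((j+1)^2C_j)$ events, and the envelope at its root has $e_j=O((j+1)C_j)$ pieces.

The envelope of two piecewise linear functions, possibly partial or discontinuous, with $p$ and $q$ pieces has at most $2(p+q)$ pieces. So the envelope at the $j$th node of the path has at most

$$\sum_{i\ge j}2^{i-j+1}e_i=O\big((j+1)^3n^2/4^j\big)$$

pieces. Every event associated with class $j$ or with the $j$th path node takes $O(j+1)$ time. The total time is therefore

$$O\Big(\sum_j(j+1)^5n^2/4^j\Big)=O(n^2).$$

Finally, set $\varepsilon=0$ in the output, discard segments of length zero, and merge collinear neighbors. By continuity, the result is $M$. ∎

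As in [4], we do not write out every optimal subtree. The one for any piece can be recovered in linear time, by computing the smallest maximum-weight subtree at a point of that piece.

**Corollary 3.** *Let each node have a positive mass and two values $x_v,y_v$, and let $\bar x_S,\bar y_S$ be their mass-weighted averages over $S$. If $f$ is quasiconvex and can be evaluated in constant time, then a subtree maximizing $f(\bar x_S,\bar y_S)$ can be found in $O(n^2)$ time.*

*Proof.* Take $c_v$ to be the mass, and put $a_v=c_vx_v$ and $b_v=c_vy_v$. The slopes and intercepts of the pieces of $M$ are the vertices of the upper hull of the points $(\bar x_S,\bar y_S)$. Negating the profits gives the lower hull. A quasiconvex function attains its maximum over the centroid polygon at one of these $O(n^2)$ vertices. ∎

For instance, suppose that each node holds a group of observations, summarized by their number, mean $x_v$, and mean square $y_v$. Taking $f=\bar x^2-\bar y$ finds the subtree whose combined observations have the least variance.

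### 4.4 Optimality of Our Time Bound

By Corollary 1, the output of the Parametric Maximum-Mean Subtree Problem can have size $\Omega(n^2)$. Theorem 3 is therefore optimal in the worst case, as is the resulting construction of the centroid polygon. This argument does not rule out faster algorithms for particular objectives in Corollary 3.

Our lower bound uses costs of very different magnitudes. When all costs are equal, the upper bound and the algorithm still apply, but we do not know whether $M$ can have superlinear complexity.
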